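# SHARP RATES OF THE TWO-STEP INERTIAL ADAPTIVE ITERATIVE ALGORITHM FOR SYMMETRIC SPLIT COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the two-step inertial algorithm of Chen, Du, Huang, Chen and Zhao can be accelerated by the choice of its inertial coefficients. The setting is a class of linear self-adjoint problems with spectral gap $h$ and a constant stepsize parameter $\rho\in[1,2/(1+h)]$. For arbitrary real, time-varying coefficients, we find the exact optimal linear rate, which is strictly slower than the Chebyshev rate. For nonnegative coefficients, we find the exact optimal rate of one-step inertia and prove that two-step inertia is strictly faster for every such $\rho$. At $\rho=2/(1+h)$, nonnegative one-step inertia gives no acceleration, whereas two equal nonnegative coefficients attain the optimal rate $1-(\frac{4\sqrt2}{3}+o(1))\sqrt h$.

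**Keywords.** Incomplete polynomial; Inertial acceleration; Linear convergence; Lower bound; Split common fixed point problem.

## 1. Introduction

Let $U$ and $T$ be operators on real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split common fixed point problem (SCFP) of Censor and Segal [2] asks for a point of
$$\Gamma=\{x\in F(U):Ax\in F(T)\},\tag{1.1}$$
where $F(\cdot)$ denotes the fixed point set. For metric projections, this is the split feasibility problem (SFP).

Zhao and Hou [13] solved (1.1) by a self-adaptive method with a dual variable, and Zhao, Zhao and Hou [14] added one inertial term. Chen et al. [3] added a second one:
$$\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})+\beta_k(x_{k-1}-x_{k-2}),\\ v_{k+1}=(I-U)\big(y_k-\gamma_kA^*(I-T)Ay_k+(1-\lambda)v_k\big),\\ x_{k+1}=y_k-\gamma_kA^*(I-T)Ay_k-\lambda v_{k+1}.\end{cases}\tag{1.2}$$
Here $\gamma_k=\rho_k\|(I-T)Ay_k\|^2/\|A^*(I-T)Ay_k\|^2$ whenever $(I-T)Ay_k\ne0$. Their weak convergence theorem for directed operators restricts the inertia only through the safeguard
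$$\max\{|\alpha_k|,|\beta_k|\}\big(\|x_k-x_{k-1}\|+\|x_{k-1}-x_{k-2}\|\big)\le\varepsilon_k,\qquad\sum_k\varepsilon_k<\infty.\tag{1.3}$$
They work with nonnegative coefficients, although their proof needs only $\|y_k-x_k\|\le\varepsilon_k$. Unlike [14], they impose no fixed upper bound on the coefficients. In their experiment, with $\rho_k\equiv1.95$ and $\alpha_k=\beta_k$, two inertial terms do better than one. This raises two questions: how fast can (1.2) be, and does the second term still help when the first is chosen optimally?

Earlier rate results mainly concern constant coefficients. For an affine iteration with spectrum in $[0,1-h]$, the best constant one-step inertia has rate $1-\sqrt h$; see Iutzeler and Hendrickx [4]. They also optimized the alternated inertia of Mu and Peng [8] over one parameter, and observed that positive inertia is harmful on negative eigenvalues. Liang, Fadili and Peyré [6] and Akian et al. [1] obtained faster multi-step rates for special problems. On the other hand, Sarlette [11] proved that additional memory does not improve stationary heavy-ball schemes when only a spectral interval is known. For arbitrary variable coefficients, the best lower bound known to us is the Chebyshev rate
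$$\frac{1-\sqrt h}{1+\sqrt h}=\exp\big(-(2+o(1))\sqrt h\big).\tag{1.4}$$

We answer both questions for the linear problems of Definition 2.1 and constant $\rho\in[1,2/(1+h)]$. Call $-\log R$ the *exponent* of a rate $R$.

1. We find the optimal rate over all real coefficient sequences (Theorem 3.4). It is strictly slower than (1.4), and it is attained under (1.3) if $\varepsilon_k^{1/k}\to1$.
2. Suitable equal coefficients $\alpha_k=\beta_k\ge0$ are optimal at $\rho=2/(1+h)$. For $\rho=1.95$ and $h\le1/39$, no real coefficients improve their exponent by more than $1.6\%$ (Corollary 3.5).
3. With nonnegative coefficients, we find the optimal one-step rate and show that two steps are strictly faster (Theorems 4.2 and 4.3). At $\rho=2/(1+h)$, the two exponents are asymptotic to $2h$ and $\frac{4\sqrt2}3\sqrt h$. Retuning $\rho$ raises the one-step exponent to about $\frac{3\sqrt6}4\sqrt h$, but no further (Corollary 4.4).

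The lower bounds hold on one fixed problem, and hence for every class of problems containing it. The upper bounds concern only the linear class. For $\rho<2/(1+h)$, we bound the optimal nonnegative two-step rate on both sides but do not determine it.

The proofs rest on the fact that the error polynomials of (1.2) are incomplete polynomials in the sense of Lorentz [7]. Their growth on one interval was studied by Kemperman and Lorentz [5] and Saff and Varga [10], and we use the standard potential-theoretic method of [9]. Placing the zeros of an error polynomial through variable parameters goes back to Richardson's method; see Young [12].

Section 2 collects the polynomial estimates. Section 3 treats two-step inertia, Section 4 compares it with one-step inertia, and Section 5 evaluates the rates in an example.

## 2. Preliminaries

**Definition 2.1.** Let $0<h<1$. The SCFP is *$h$-symmetric* if

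(i) $H_1=H_2=H$, $A=I$, and $U=P_C$ for a closed subspace $C$;

(ii) $T$ is linear and self-adjoint, with $0\le T\le I$;

(iii) the spectrum of $B=P_C(I-T)|_C$ lies in $\{0\}\cup[h,1]$.

In this case $U$ and $T$ are firmly nonexpansive and $\Gamma=\ker B$, so the assumptions of [3] on the problem hold.

Throughout this section, $0<q<1$, $0\le a\le q$ and $0<\theta<1$. For a polynomial $p$, write $\|p\|_E=\max_E|p|$ and $\|p\|=\|p\|_{[-a,q]}$. For $0<x<1$, put
$$\Phi(\theta,x)=\int_x^1\sqrt{\frac{t-\theta^2x}{t-x}}\,\frac{dt}t=2\operatorname{artanh}w-2\theta\operatorname{artanh}(\theta w),\qquad w=\sqrt{\frac{1-x}{1-\theta^2x}}.$$
The second expression follows from the substitution $s^2=(t-x)/(t-\theta^2x)$. Note that $\Phi(\theta,x)>-\log x$, and that $\Phi(\theta,x)\sim2\sqrt{(1-\theta^2)(1-x)}$ as $x\to1$.

**Lemma 2.2.** (i) *If $\deg p\le N$, then $\|p\|^2\le\frac{(N+1)^2}{a+q}\int_{-a}^q|p|^2\,dt$.*

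(ii) *Let $p_N$ have degree $N$, zeros in $[-q,q]$, and $p_N(1)=1$. If the normalized zero counting measures converge weakly to $\mu$ and $t_N\to t$, then*
$$\limsup_N\frac1N\log|p_N(t_N)|\le V(t):=\int\log\frac{|t-\zeta|}{1-\zeta}\,d\mu(\zeta).\tag{2.1}$$

Both facts are classical. Part (i) follows from the Legendre expansion and the Cauchy–Schwarz inequality. Part (ii) is the principle of descent [9], obtained by truncating the logarithm from below.

For $0<c<q$ and $0\le d\le a$, define, with principal square roots,
$$f(z)=\frac1z\sqrt{\frac{z-c}{z-q}}\sqrt{\frac{z+d}{z+a}}.$$

**Lemma 2.3.** *Let $a>0$. There are $c,d$ with $cd=\theta^2aq$ and $\theta a\le d\le\min\{a,c\}$ such that*
$$J:=\mathrm{p.v.}\int_{-d}^cf(t)\,dt$$
*satisfies either $J=0$, or $d=a$ and $J\ge0$.*

*Proof.* Put $c=\theta^2aq/d$ and let $d$ range over $[\theta a,\min\{a,\theta\sqrt{aq}\}]$. Then $d\le c\le\theta q$, and $J$ is continuous in $d$.

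Let $\phi(s)=\sqrt{(\theta-s)/(1-s)}$, which decreases on $(-\infty,\theta]$. At $d=\theta a$ we have $f(t)=\phi(t/q)\phi(-t/a)/t$. Since $a\le q$,
$$J=\lim_{\eta\downarrow0}\left(\int_{\eta/q}^\theta\phi(s)\phi(-sq/a)\frac{ds}s-\int_{\eta/a}^\theta\phi(s)\phi(-sa/q)\frac{ds}s\right)\ge0.$$
If $d=\theta\sqrt{aq}\le a$, then $c=d$ and
$$J=\int_0^c\frac{\sqrt{c^2-t^2}}t\left(\frac1{\sqrt{(q-t)(a+t)}}-\frac1{\sqrt{(q+t)(a-t)}}\right)dt\le0.$$
Thus either $J$ vanishes somewhere, or the range of $d$ ends at $a$ and $J>0$ there. □

Fix such $c,d$. When $a=0$, take $c=\theta^2q$ and $d=0$. Set $E=[c,q]$ if $d=a$, and $E=[-a,-d]\cup[c,q]$ otherwise. Define
$$G(\theta)=\int_q^1\sqrt{\frac{(t-c)(t+d)}{(t-q)(t+a)}}\,\frac{dt}t,\qquad \mu=\theta\delta_0+\frac1\pi|f(t)|\mathbf 1_E(t)\,dt.\tag{2.2}$$

**Lemma 2.4.** (i) *The measure $\mu$ has mass one. Its potential $V$ in (2.1) satisfies $V\le-G(\theta)$ on $[-a,q]$, with equality on $E$.*

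(ii) *If $\deg p\le N$, $p(1)=1$, and $p$ vanishes at $0$ to order at least $\theta N$, then $\|p\|_E\ge e^{-NG(\theta)}$.*

*Proof.* The function $f$ is analytic off $E\cup\{0\}$, has residue $\theta$ at $0$, and satisfies $f(z)\sim1/z$ at infinity. Its boundary values on $E$ from above and below are $-i|f|$ and $i|f|$. By Cauchy's formula, $f(z)=\int(z-t)^{-1}d\mu(t)$, and $\mu$ has mass one.

Consequently $V$ is continuous on $\mathbb C\setminus\{0\}$, with derivative $\operatorname{Re}f$ along the real axis away from $0$ and the endpoints of $E$. It is constant on each interval of $E$, decreases on $(-d,0)$, and increases on $(0,c)$. If $a>0$, then $V(c)-V(-d)=J$. Finally, $V(1)=0$ gives $V(q)=-G(\theta)$. This proves (i).

The function $\log|p|-NV$ is subharmonic off $E\cup\{0\}$ and bounded above near $0$ and $\infty$. It therefore extends subharmonically to $\widehat{\mathbb C}\setminus E$. The maximum principle at $z=1$ gives $0\le\log\|p\|_E+NG(\theta)$. □

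## 3. Sharp Rate of the Two-Step Inertial Adaptive Iterative Algorithm

We run (1.2) for $k\ge0$ under the following assumptions:

(A1) the SCFP is $h$-symmetric, $0<\lambda\le1$, and $C=H$ if $\lambda\ne1$;

(A2) $\rho_k\equiv\rho\in[1,2/(1+h)]$;

(A3) $x_{-2}=x_{-1}=x_0\in C$.

Put $a=\rho-1$, $q=1-\rho h$ and $x^*=P_\Gamma x_0$. Then $0\le a\le q$, with $a=q$ exactly when $\rho=2/(1+h)$.

Since $A=I$, we have $\gamma_k(I-T)y_k=\rho(I-T)y_k$. Both when $\lambda=1$ and when $U=I$, it follows that $x_{k+1}=Sy_k$, where $S=I-\rho B$. On $C\cap\Gamma^\perp$, the spectrum of $S$ lies in $[-a,q]$. Moreover, $x_k-x^*=p_k(S)(x_0-x^*)$, where
$$p_{-2}=p_{-1}=p_0=1,\qquad p_{k+1}=t\big[p_k+\alpha_k(p_k-p_{k-1})+\beta_k(p_{k-1}-p_{k-2})\big].\tag{3.1}$$
This holds along every run, even if the coefficients depend on the iterates. Clearly $p_N(1)=1$ and $\deg p_N\le N$.

Call $p_N$ a *block of length $N$*. The coefficients $\alpha_0,\beta_0,\beta_1$ do not affect it, so we set them to zero. A block then uses no iterate before its starting point, and running blocks in succession multiplies their polynomials.

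Let $\mathcal K$ be one of the sets
$$\mathbb R^2,\qquad[0,\infty)^2,\qquad\mathbb R\times\{0\},\qquad[0,\infty)\times\{0\}.$$
Let $M_N$ be the infimum of $\|p_N\|$ over $(\alpha_k,\beta_k)\in\mathcal K$. This sequence is submultiplicative, so Fekete's lemma gives
$$R:=\lim_NM_N^{1/N}=\inf_NM_N^{1/N}.\tag{3.2}$$
The four values of $R$ are denoted by $R_2$, $R_2^+$, $R_1$ and $R_1^+$, respectively. Each is at most $q$, the rate without inertia.

**Example 3.1.** Let $H=L^2[h,1]$ with normalized Lebesgue measure, $U=I$, $(Tx)(\sigma)=(1-\sigma)x(\sigma)$, and $x_0\equiv1$. Then $B$ is multiplication by $\sigma$ and $\Gamma=\{0\}$.

For $\lambda=1$, the same iteration arises from an SFP. In $H\times H$, take $C=H\times\{0\}$ and $T=P_Q$, where $Q=\{(\sqrt{1-\sigma}\,x,\sqrt\sigma\,x):x\in H\}$.

The next lemma shows that (3.2) is the optimal rate of the algorithm.

**Lemma 3.2.** (i) *In Example 3.1, every choice of coefficients in $\mathcal K$ gives*
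$$\|x_N-x^*\|\ge\frac{R^N}{N+1}\|x_0-x^*\|\qquad(N\ge0).$$

(ii) *Assume (A1)–(A3) and $\varepsilon_k^{1/k}\to1$. There are coefficients in $\mathcal K$ that satisfy (1.3) and give $\limsup_k\|x_k-x^*\|^{1/k}\le R$. They depend only on $h$, $\rho$, $\{\varepsilon_k\}$ and an upper bound for $\|x_0-x^*\|$.*

*Proof.* Part (i) follows from Lemma 2.2(i) and $M_N\ge R^N$.

For (ii), choose blocks $P_j$ of lengths $N_j$ with $\|P_j\|^{1/N_j}\to R$. Let $K_j\ge1$ bound the absolute values of the inertial coefficients of $P_j$ and the norms of its intermediate polynomials. For $j=1,2,\dots$ in turn, run $P_j$ at least $j(N_{j+1}+\log K_{j+1})$ times.

At an index $k$ in stage $j+1$, the unfinished block has length at most $k/j$, and $K_{j+1}\le e^{k/j}$. Hence $\limsup_k\|p_k\|^{1/k}\le R$, and the coefficients are bounded by $e^{o(k)}$.

Now precede this schedule by $k_0$ steps without inertia, and fix $r\in(q,1)$. The left side of the inequality in (1.3) vanishes for $k<k_0$. For $k\ge k_0$, it is at most
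$$Kq^{k_0}r^{k-k_0}\|x_0-x^*\|\le Kr^k\|x_0-x^*\|,$$
with $K$ independent of $k_0$. If $k_0$ is large, this is at most $\varepsilon_k$ for all $k\ge k_0$. □

**Lemma 3.3.** (i) *A block of length $N$ vanishes at $0$ to order at least $N/3$. If $\beta_k\equiv0$, the order is at least $N/2$.*

(ii) *For real $r,s<1$, the polynomials*
$$t\,\frac{t-r}{1-r}\qquad\text{and}\qquad t\,\frac{(t-r)(t-s)}{(1-r)(1-s)}\tag{3.3}$$
*are blocks of lengths $2$ and $3$. The first has $\beta_k\equiv0$, and $\alpha_k\ge0$ if $r\ge0$. The second has $\alpha_k=\beta_k\ge0$ if $s=-r$.*

*Proof.* By (3.1), the order of $p_{k+1}$ at $0$ is at least one more than the least order of $p_k,p_{k-1},p_{k-2}$. The last of these is absent if $\beta_k=0$. Induction gives (i).

For the first polynomial in (3.3), take $\alpha_1=r/(1-r)$. For the second, take
$$\alpha_1=0,\qquad1+\alpha_2=\frac1{(1-r)(1-s)},\qquad\beta_2=-rs(1+\alpha_2).$$
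If $s=-r$, then $\alpha_2=\beta_2=r^2/(1-r^2)$. □

**Theorem 3.4.** *Under (A1)–(A3), with $G$ given by (2.2),*
$$R_2=e^{-G(1/3)}>\frac{1-\sqrt h}{1+\sqrt h},\qquad R_1=e^{-G(1/2)}.$$
*If $\rho=1$, then $G(\theta)=\Phi(\theta,1-h)$. If $\rho=2/(1+h)$, then $G(\theta)=\frac12\Phi(\theta,q^2)$. In both cases, as $h\to0$,*
$$-\log R_2\sim\tfrac{4\sqrt2}3\sqrt h,\qquad-\log R_1\sim\sqrt{3h}.$$

*Proof.* Let $m\in\{1,2\}$ and $\theta=1/(m+1)$. Lemmas 3.3(i) and 2.4(ii) give $R_m\ge e^{-G(\theta)}$.

Conversely, let $n=m\ell$ and $N=(m+1)\ell$. For $1\le j\le n$, let $\zeta_j\in E$ be a $(j-\frac12)/n$ quantile of the probability measure $\mu|_E/(1-\theta)$. Then
$$p_N(t)=t^{N-n}\prod_{j=1}^n\frac{t-\zeta_j}{1-\zeta_j}\tag{3.4}$$
is a product of $\ell$ blocks from (3.3), each of length $m+1$. Its normalized zero counting measure tends to $\mu$. Applying Lemmas 2.2(ii) and 2.4(i) along convergent subsequences of maximum points, we obtain $\limsup_N\|p_N\|^{1/N}\le e^{-G(\theta)}$.

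Since $c\ge d$ and $c>0$, we have $(t-c)(t+d)<t^2$ for $t\ge q$. Therefore
$$G(\theta)<\int_q^1\frac{dt}{\sqrt{(t-q)(t+a)}}=\log\frac{1+\sqrt h}{1-\sqrt h}.$$
The formula for $\rho=1$ follows from $a=d=0$ and $c=\theta^2q$. If $a=q$, then $c=d=\theta q$, and we substitute $s=t^2$ in (2.2). □

**Corollary 3.5.** *Assume (A1)–(A3) and $\varepsilon_k^{1/k}\to1$, and put $\Lambda=\frac12\Phi(\frac13,q^2)$. Suitable coefficients $\alpha_k=\beta_k\ge0$ satisfy (1.3) and give a rate of at most $e^{-\Lambda}$. Moreover,*
$$\Lambda\le-\log R_2^+\le-\log R_2\le\Lambda\sqrt{\frac{9q-a}{4(q+a)}}.$$
*The square root equals $1$ if $\rho=2/(1+h)$, and is less than $1.016$ if $\rho=1.95$.*

*Proof.* Construct (3.4) with $\theta=1/3$ for the larger interval $[-q,q]$. Its nonzero zeros occur in pairs $\pm\zeta$, so Lemma 3.3(ii) realizes it with equal nonnegative coefficients. Using these blocks in the proof of Lemma 3.2(ii) gives the first assertion and the first inequality.

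For the interval $[-a,q]$, we have $(t-c)(t+d)\le t^2-aq/9$ when $t\ge q$. The squared ratio of the integrands (2.2) for $[-a,q]$ and $[-q,q]$ is thus at most
$$\frac{t^2-aq/9}{t^2-q^2/9}\cdot\frac{t+q}{t+a}\le\frac{9q-a}{4(q+a)},$$
because both factors are nonincreasing for $t\ge q$. Finally, $\rho=1.95$ gives $a/q\ge0.95$. □

**Remark 3.6.** (i) The proof of Theorem 3.4 gives the optimal rate $e^{-G(1/(m+1))}$ for $m$ inertial terms with real coefficients. Indeed, the order at $0$ is then at least $N/(m+1)$, and after $m$ steps without inertia, the extrapolation can form any affine combination of $1,t,\dots,t^m$.

(ii) The constancy of $\rho$ is essential. For $\sigma<\sigma'$, two steps with $\rho=1/\sigma'$ and $\alpha_1=\sigma'/\sigma-1$ apply $(I-B/\sigma')(I-B/\sigma)$. Pair each zero $\sigma$ in the lower half of an even-degree Chebyshev polynomial of $[h,1]$ with a zero $\sigma'$ in the upper half. This realizes that polynomial with $\beta_k\equiv0$ and variable $\rho_k\in[1,2/(1+h)]$.

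## 4. Comparison with One-Step Inertia

In this section all inertial coefficients are nonnegative, as in [3].

**Lemma 4.1.** *If $\alpha_k\ge0$ and $\beta_k\equiv0$, then $p_N$ has degree $N$ and all its zeros lie in $[0,1)$.*

*Proof.* We have $p_k(s^2)=s^k\pi_k(s)$, where $\pi_0=1$, $\pi_1=s$ and
$$\pi_{k+1}=(1+\alpha_k)s\pi_k-\alpha_k\pi_{k-1}.$$
Thus $\pi_N$ is a positive multiple of the characteristic polynomial of a real symmetric tridiagonal $N\times N$ matrix. Its zeros are real, so those of $p_N$ are nonnegative. For $t\ge1$, induction gives $p_{k+1}(t)\ge p_k(t)\ge1$. □

For $0<a<q$, define
$$\psi(\theta)=2\operatorname{artanh}u_a-2\theta\operatorname{artanh}(\theta/u_a),\qquad u_a=\sqrt{\frac{a+\theta^2q}{a+q}}.$$

**Theorem 4.2.** *Assume (A1)–(A3). If $a=q$, then $R_1^+=q$. If $a<q$, then*
$$R_1^+=e^{-\Phi(\theta,q)},$$
*where $\theta=1/2$ for $a\le q/8$, and $\theta$ is a zero of $\psi$ in $(1/2,1)$ for $a>q/8$.*

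*Proof.* If $a=q$, Lemma 4.1 gives $|p_N(-q)|=\prod_j(q+\zeta_j)/(1-\zeta_j)\ge q^N$, which proves the first assertion.

Let $a<q$. From now on, $\mu$, $V$ and $E=[c,q]$, with $c=\theta^2q$, are the objects of Lemma 2.4 *for the interval $[0,q]$*. Then $V$ strictly decreases on $(-\infty,0)$ and strictly increases on $(0,c)$.

The function $u(z)=\sqrt{(z-c)/(z-q)}$ maps $\widehat{\mathbb C}\setminus E$ conformally onto the right half-plane, with
$$u(0)=\theta,\qquad u(-a)=u_a,\qquad u(\infty)=1,\qquad u_1:=u(1)>1.$$
The Green function with a real or infinite pole $\zeta\notin E$ is
$$g(z,\zeta)=\log\left|\frac{u(z)+u(\zeta)}{u(z)-u(\zeta)}\right|.$$
Comparing singularities and boundary values gives
$$V(z)+\Phi(\theta,q)=g(z,\infty)-\theta g(z,0).\tag{4.1}$$
For $a>0$, the value of (4.1) at $z=-a$ is $\psi(\theta)$, which therefore strictly increases with $a$.

*Existence of $\theta$.* At $a=q/8$ and $\theta=1/2$, we have $u_a=1/\sqrt3$ and $\psi(1/2)=0$. Hence $\psi(1/2)>0$ for $a>q/8$. Also,
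$$\psi(\theta)=\log\frac{(1+u_a)^2(a+q)}{q(1-\theta^2)}-\theta\log\frac{(u_a+\theta)^2(a+q)}{a(1-\theta^2)}\longrightarrow\log\frac aq<0$$
as $\theta\to1$. So the required zero exists.

*Upper bound.* The choice of $\theta$ ensures $V\le-\Phi(\theta,q)$ on $[-a,q]$. Take (3.4) with $n=\lfloor(1-\theta)N\rfloor\le N/2$. It is a product of the nonnegative one-step blocks $t$ and $t(t-\zeta_j)/(1-\zeta_j)$. Lemma 2.2(ii) gives $R_1^+\le e^{-\Phi(\theta,q)}$.

*Lower bound.* For $a<q/8$, apply Lemmas 3.3(i) and 2.4(ii) on $[0,q]$. Now let $a\ge q/8$, so that $\psi(\theta)=0$. Let $p$ be any polynomial of degree $N$ with $p(1)=1$ and all zeros $\zeta_j$ in $[0,1)$. With sums taken over the zeros outside $E$, set
$$\varphi(z)=\log\|p\|-\log|p(z)|+Ng(z,\infty)-\sum_jg(z,\zeta_j).\tag{4.2}$$
The singularities cancel, so $\varphi$ is harmonic on $\widehat{\mathbb C}\setminus E$. It is nonnegative by the minimum principle.

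Put $\kappa=g(1,0)/g(-a,0)$. The function $y\mapsto\operatorname{artanh}((u_a/u_1)\tanh y)$ is concave on $[0,\infty)$ and vanishes at $0$. Hence
$$\kappa\le\frac{\operatorname{artanh}(s/u_1)}{\operatorname{artanh}(s/u_a)}\le\frac{u_a}{u_1}<1\qquad(0<s\le\theta).$$
Taking $s=u(\zeta)$ proves $g(1,\zeta)\ge\kappa g(-a,\zeta)$ for $\zeta\in[0,c)$. The same inequality holds for $\zeta\in(q,1)$, because then $u(\zeta)>u_1>u_a$. Harnack's inequality in the half-plane gives
$$\varphi(1)\ge(u_a/u_1)\varphi(-a)\ge\kappa\varphi(-a).$$
Using $|p(-a)|\le\|p\|$ and then $\psi(\theta)=0$, we obtain
$$\begin{aligned}\log\|p\|+Ng(1,\infty)&=\varphi(1)+\sum_jg(1,\zeta_j)\\&\ge\kappa\Big(\varphi(-a)+\sum_jg(-a,\zeta_j)\Big)\\&\ge\kappa Ng(-a,\infty)=N\theta g(1,0).\end{aligned}$$
By (4.1) at $z=1$, this says $\|p\|\ge e^{-N\Phi(\theta,q)}$. Lemma 4.1 completes the proof. □

The next result holds even at $\rho=1$, where there is no negative spectrum to damp. The reason is that two positive coefficients $\beta_k$, three steps apart, can create an additional positive zero.

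**Theorem 4.3.** *Under (A1)–(A3), $R_2^+<R_1^+$.*

*Proof.* For $a=q$, Corollary 3.5 and Theorem 4.2 give $R_2^+=e^{-\Lambda}<q=R_1^+$. Let $a<q$ and $R=R_1^+$. Keep $E,\mu,V$ and the polynomials (3.4) from the proof of Theorem 4.2.

*Step 1: a block of length six.* Take $\alpha_1,\alpha_3,\alpha_5>0$, $\beta_2=\beta_5=b$, and all other coefficients zero. With $l_i(t)=(1+\alpha_i)t-\alpha_i$, recurrence (3.1) gives
$$p_3=t\big(tl_1+b(t-1)\big),\qquad p_4=t^2\big(l_1l_3+(1+\alpha_3)b(t-1)\big),$$
and $p_6=t^2W$, where
$$W=t(l_5+b)\big(l_1l_3+(1+\alpha_3)b(t-1)\big)-b\big(tl_1+b(t-1)\big).$$
Thus $W$ is a quartic with $W(1)=1$ and $W(0)=b^2$.

At $b=0$ we have $W=tl_1l_3l_5$. Choose the $\alpha_i$ so that the zeros $r_i=\alpha_i/(1+\alpha_i)$ are distinct interior points of $E$. The Jacobian of $(W(r_1),W(r_3),W(r_5))$ with respect to $(\alpha_1,\alpha_3,\alpha_5)$ is then diagonal and invertible.

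By the implicit function theorem, there are disjoint compact intervals $E_1,E_3,E_5\subset E$ of positive length with the following property. For all small $b$, any $r_i\in E_i$ are zeros of $W$ for suitable positive $\alpha_i$, which depend continuously on the data. The fourth zero is
$$\xi=\frac{b^2}{\prod_ir_i(1+\alpha_i)}.$$
Fix $b>0$ so small that $\xi\le c$ for all these triples. By compactness, $\xi\ge\xi_0>0$.

Replacing the three blocks $t(t-r_i)/(1-r_i)$ by $t^2W$ preserves the total length and multiplies their product by $(t-\xi)/((1-\xi)t)$. On $E$,
$$0\le\frac{t-\xi}{(1-\xi)t}\le\frac{q-\xi_0}{(1-\xi_0)q}=:\chi<1.$$

*Step 2: improvement on $E\cup\{-a\}$.* Each $E_i$ has positive $\mu$-measure. So for some $\eta>0$ and all large $N$, we can make at least $\eta N$ such replacements in (3.4). The resulting block has norm at most $\chi^{\eta N}(R+o(1))^N$ on $E$.

Multiply it by the nonnegative block $t(t^2-a^2)/(1-a^2)$ and fix $N$ large. We obtain a nonnegative block $P$, of some length $L$, with
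$$\|P\|_E<R^L,\qquad P(-a)=0.$$

*Step 3: improvement on $[-a,q]$.* The function $Z=L^{-1}\log|P|-\log R$ is bounded above on $[-a,q]$ and negative on an open neighborhood of $E\cup\{-a\}$. The function $V-\log R$ is nonpositive on $[-a,q]$, and it is bounded above by a negative constant outside that neighborhood. For small $\tau>0$, the upper semicontinuous function $V-\log R+\tau Z$ therefore has a negative maximum on $[-a,q]$.

Apply Lemma 2.2(ii) to the polynomials (3.4) once more. It gives
$$\limsup_N\frac1N\log\big\|P^{\lfloor\tau N/L\rfloor}p_N\big\|<(1+\tau)\log R.$$
These nonnegative blocks have length $(1+\tau)N+O(1)$. Hence $R_2^+<R$. □

Definition (3.2) and Lemma 3.2(i) remain valid for every constant $\rho\in(0,2)$, with the norm taken on $[1-\rho,1-\rho h]$. We may therefore also tune $\rho$ in favor of the one-step method.

**Corollary 4.4.** *Fix $h\in(0,1)$. Over all constant $\rho\in(0,2)$, the rate $R_1^+$ is minimized at $\rho_*=9/(8+h)$. Its exponent there is asymptotic to $\frac{3\sqrt6}4\sqrt h$ as $h\to0$. For every $h$, this rate is strictly slower than that of the equal coefficients of Corollary 3.5 at $\rho=2/(1+h)$.*

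*Proof.* At $\rho_*$ we have $a=q/8$ and $\theta=1/2$. Take a nonnegative one-step block of length $N$ for any $\rho$. It is a polynomial in $1-\rho\sigma$; rewrite it as a polynomial $p$ in $t=1-\rho_*\sigma$.

If $\rho\ge\rho_*$, Lemma 4.1 places the zeros of $p$ in $[0,1)$, so the lower bound in the proof of Theorem 4.2 applies. If $\rho<\rho_*$, its zeros are real and at least half of them equal $\zeta_0=1-\rho_*/\rho<0$. Since $g(1,\zeta_0)>g(1,0)$, the inequality $\varphi(1)\ge0$ for (4.2) gives the same bound. Thus $\rho_*$ is optimal.

Let $e_1(h)=\Phi(\frac12,1-\rho_*h)$ and $e_2(h)=\frac12\Phi\big(\frac13,(\frac{1-h}{1+h})^2\big)$ be the two exponents. Both tend to $0$ as $h\to0$, and differentiation gives
$$e_1'(h)=\frac{3\sqrt{3(2+h)}}{\sqrt h\,(1-h)(8+h)},\qquad e_2'(h)=\frac{2\sqrt{(1+2h)(2+h)}}{3\sqrt h\,(1-h^2)}.$$
The first formula gives the asymptotics. Moreover, $e_2'>e_1'$, because
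$$4(1+2h)(8+h)^2-243(1+h)^2=(1-h)(13+103h-8h^2)>0.\qquad\square$$

## 5. A Numerical Example

Take $h=1/39$, so that $2/(1+h)$ is the value $1.95$ used in [3]. Table 1 evaluates the formulas of Theorems 3.4 and 4.2; no simulation is involved.

TABLE 1. Optimal rates for $h=1/39$, rounded to three decimals.

| | No inertia | $R_1^+$ | $R_1$ | $R_2$ |
|---|---|---|---|---|
| $\rho=1$ | 0.974 | 0.756 | 0.756 | 0.737 |
| $\rho=1.95$ | 0.950 | 0.950 | 0.755 | 0.737 |

At $\rho=1.95$, equal nonnegative coefficients attain $R_2$. Asymptotically, they need about one sixth of the iterations required by the best nonnegative one-step coefficients. Retuning the one-step method to $\rho_*\approx1.121$ improves its rate to $0.743$. For comparison, the best constant one-step coefficient at $\rho=1$ gives $0.840$, and the Chebyshev rate is $0.724$.
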